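# The number of steps in Forgó's cutting plane method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the programming problem

$$f(x)\to\max\quad\text{subject to}\quad x\in L=\{x\in E^n\mid Ax\le b\},\tag{1.1}$$

where $L$ is a polytope given by $m$ inequalities and $f$ is continuous and quasiconvex on $E^n$. Forgó [1, Section 2] solves (1.1) with two kinds of cuts. At a nondegenerate vertex he applies the cut of Tuy [2] if its depth is at least $1/T$, where $T$ is fixed in advance. Otherwise he cuts off the simplex spanned by the vertex and its neighbours. He proves that the method is finite, but gives no bound on the number of steps.

The method is meant to improve on listing all vertices of $L$, which takes polynomial time in fixed dimension. Each kind of cut, used alone, also stops after a number of steps polynomial in $m$ and $T$. We ask how many steps the two kinds can take together.

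Throughout, $L$ has diameter at most 1 and $T\ge2$; for diameter $D$, replace $T$ by $DT$. The letters $c,C$ denote positive constants depending only on $n$. We prove the following.

- In three dimensions every run makes at most $m\exp(CT^{3/2})$ cuts (Theorem 2).
- For every $n\ge3$ and all large $T$ there is a problem with $m\le CT^{n/2}$ and convex $f$ on which the method makes at least $\exp(cT^{n/2})$ cuts, although every step starts from the best remaining vertex (Theorem 3). Thus **the exponent $3/2$ is exact in three dimensions**, and there the number of steps can be exponential in the number of vertices of $L$.
- In any dimension there are at most $m^{\lfloor n/2\rfloor}\exp(CT^{(n+1)/2})$ cuts (Theorem 1). For $n\ge4$ we do not close the gap between $n/2$ and $(n+1)/2$.
- If the simplex cuts are discarded whenever a Tuy cut is added, the number of cuts becomes polynomial in $m$ and $T$ for fixed $n$ (Theorem 4).

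The cause of the growth is that a simplex cut trades a vertex for a facet, while a Tuy cut crossing many facets turns them back into vertices.

Other ways of making Tuy's method finite are the facial cuts of Majthay and Whinston [3] and the modified cuts of Porembski [4]; see also [5]. The simplex cut appears in the study of forbidden vertices [6]. The closest lower bounds we know concern intermediate polytopes in incremental convex hull algorithms [7], [8]. Those polytopes are defined by subsets of the input, so their size is polynomial in each fixed dimension. We know of no earlier estimate for the method of [1].

## 2. The method and a bound in every dimension

A vertex $v$ of the current polytope is *nondegenerate* if exactly $n$ inequalities of the current system, cuts included, are tight at $v$. Let $v+r_1,\dots,v+r_n$ be the adjacent vertices. The current polytope lies in the cone of points $v+\sum s_ir_i$ with $s\ge0$. Let $M$ be the best value of $f$ found so far, including the values at $v$ and its neighbours, and put

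$$t_i=\sup\{t\mid f(v+tr_i)\le M\}\in[1,\infty].$$

The Tuy cut is

$$\sum s_i/t_i\ge1.\tag{2.1}$$

It depends only on the cone and on the set $\{f\le M\}$, and all points of the cone violating it belong to that set. Its *depth* is the distance from $v$ to its hyperplane, taken to be infinite if every $t_i=\infty$.

A step of the method chooses a nondegenerate vertex. If the depth is at least $1/T$, then (2.1) is added; we call it a *deep cut*. Otherwise the *simplex cut*

$$\sum s_i\ge1\tag{2.2}$$

is added. It leaves the convex hull of the other vertices, and on that hull it is tight exactly on the simplex spanned by the neighbours of $v$. Cutting stops when the polytope is empty or has no nondegenerate vertex. In the latter case the remaining vertices are enumerated. We count only the cuts.

Write $V$, $S$ and $W$ for volume, surface area and mean width, and $B$ for the unit ball. Part (a) of the next lemma pairs a cap with its polar, an idea used in convex approximation by Arya, da Fonseca and Mount [9].

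**Lemma 1.** Let $P'\subset P$ be nonempty compact convex sets. Suppose that $P'$ lies in a closed halfspace with boundary $H$, and that $v\in P$ lies outside this halfspace at distance $\delta$ from $H$. Let $\Delta$ denote the decrease of a quantity from $P+2\delta B$ to $P'+2\delta B$.

(a) $\Delta V\cdot\Delta W\ge c\,\delta^{n+1}$.

(b) If $n=3$ and $q\in P\cap H$, then $\Delta V\cdot\Delta S\ge\delta^3|v-q|^2/9$.

*Proof.* Let $\nu$ be the unit normal of $H$ pointing towards $v$, and take $v+\delta\nu$ as origin. Let $G$ be the section of $P+2\delta B$ by $\nu^\perp$, and let $Q$ be the part of $P+2\delta B$ where $\nu\cdot x\le0$. Then $P'+2\delta B\subset Q$, and $G$ contains the ball of radius $\delta$ about the origin in $\nu^\perp$. The body $P+2\delta B$ contains the pyramid with base $G$ and apex $a=\delta\nu$. Hence

$$\Delta V\ge\delta|G|/n.\tag{2.3}$$

Every point of $Q$ has the form $a+\tau(g-a)$ with $g\in G$ and $\tau\ge1$. In particular, the union of $Q$ and the pyramid is convex.

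(a) Let $G^\circ$ be the polar of $G$ in $\nu^\perp$, and let $\xi\in(\delta/2)G^\circ$. Then $|\xi|\le1/2$. The linear function with gradient $\nu+\xi$ equals $\delta$ at $a$ and is at most $\delta/2$ on $Q$. Integrating over these directions gives $\Delta W\ge c\,\delta^n|G^\circ|$. Now use (2.3) and the classical inequality $|G||G^\circ|\ge c$, valid for every convex body with the origin in its interior [10].

(b) At a point of $\partial G$, let $h\ge\delta$ be the distance from the origin to the supporting line. Since surface area is monotone on convex bodies,

$$\Delta S\ge\frac12\oint\bigl(\sqrt{h^2+\delta^2}-h\bigr)\,ds\ge\frac{\delta^2}{6}\oint\frac{ds}{h}.$$

By (2.3), $\Delta V\ge(\delta/6)\oint h\,ds$. By Schwarz's inequality, $\Delta V\cdot\Delta S$ is at least $\delta^3/36$ times the squared perimeter of $G$. The point $q+2\delta\nu$ lies in $G$, at distance $\sqrt{|v-q|^2-\delta^2}$ from the origin. So $G$ has diameter at least $|v-q|$ and perimeter at least $2|v-q|$. ∎

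**Theorem 1.** Every run makes at most $CT^{(n+1)/2}$ deep cuts, and at most $m^{\lfloor n/2\rfloor}\exp(CT^{(n+1)/2})$ cuts in all.

*Proof.* Put $\delta=1/T$. Lemma 1(a) applies to each deep cut that leaves a nonempty set: take $v$ on a segment from the vertex cut off to a remaining point. The polytopes are nested, so $\sum\Delta V\le C$ and $\sum\Delta W\le C$. Hence $\sum\sqrt{\Delta V\,\Delta W}\le C$, which proves the first assertion.

Suppose the current polytope has $\Phi$ faces of all dimensions. A simplex cut lowers the number of vertices by one and adds at most $2^n$ faces. So at most $\Phi$ simplex cuts can follow in succession, and they leave at most $(2^n+1)\Phi$ faces. A deep cut at most doubles the number of faces. By the upper bound theorem [11], $L$ has at most $Cm^{\lfloor n/2\rfloor}$ faces. The second assertion follows. ∎

*Remark.* In the plane either cut removes two edges and adds at most one. So there are fewer than $m$ cuts, whatever $T$ is.

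## 3. The upper bound in three dimensions

For $n=3$, Theorem 1 has $T^2$ in the exponent. To reach $T^{3/2}$ we show that facets can multiply exponentially only near a line, and that fewer deep cuts can come near any one line. In this section $\delta=1/T$.

**Lemma 2.** Let $n=3$ and let $\ell$ be a line. At most $CT^{3/2}$ deep cuts have a plane that meets the current polytope within distance $\delta$ of $\ell$.

*Proof.* For such a cut let $q$ be a meeting point within $\delta$ of $\ell$. On the segment from $q$ to the vertex cut off, take the point $v$ at distance $\delta$ from the plane. Then $\delta\le|v-q|\le1$.

Fix $r=2^{-i}\ge\delta$ and consider the cuts with $r/2<|v-q|\le r$. There are at most $C/r$ balls of radius $4r$ such that each of these pairs $v,q$ lies in one of them. Intersect all polytopes of the run with one ball and apply Lemma 1(b). Here $\sum\Delta V\le Cr^3$ and $\sum\Delta S\le Cr^2$, while each cut assigned to the ball has $\Delta V\cdot\Delta S\ge c\,\delta^3r^2$. By Schwarz's inequality, at most $C(r/\delta)^{3/2}$ cuts are assigned to it. The total is at most

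$$\sum_{i\ge0}C\,2^i\,(2^{-i}T)^{3/2}\le CT^{3/2}.\qquad∎$$

**Theorem 2.** If $n=3$, every run makes at most $m\exp(CT^{3/2})$ cuts.

*Proof.* Omitting the last cut if necessary, assume that all polytopes of the run are three-dimensional. Let $K\le CT^2$ be the number of deep cuts. They divide the run into $K+1$ *phases*, possibly empty, consisting of simplex cuts. Put $\rho=\delta/(K+1)$.

A facet keeps its identity as it shrinks. Its *weight* is its number of vertices minus 2, and is zero once the facet has disappeared.

The facets of $L$ and those produced by deep cuts are called *special*. A triangle produced by a simplex cut is classified only if it survives to the end of its phase. It is then *special* if its area is at least $\rho^2/2$, and *ordinary* otherwise. These labels never change. The surface area is always at most $4\pi$, so the number of special facets in the whole run is at most

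$$s=m+K+8\pi(K+1)/\rho^2.$$

We shall divide the ordinary facets into *families*, each with an associated line, so that:

(i) a member produced in phase $i$ lies within distance $i\rho\le\delta$ of the line of its family;

(ii) the total weight of an existing family is no larger at the end of a phase than at its beginning;

(iii) each phase founds at most $12s/\rho$ families, each of weight 1.

Consider one phase. Call a facet *old* if it is present at the beginning of the phase, and *new* otherwise. A simplex cut at $w$, with neighbours $w_1,w_2,w_3$, removes a triangle $ww_jw_k$ from each of the three facets at $w$. This lowers the weight of each by one. If the facet is old, call the removed triangle an *ear* of it. If the facet is new, it is itself a triangle and disappears.

Let the new facet $w_1w_2w_3$ *own* the ears just removed, together with all ears owned by the new facets that have just disappeared. By induction, distinct surviving new facets own disjoint sets of ears, and each side of a new facet is a side of an ear it owns.

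Let $\tau$ be an ordinary new facet at the end of the phase. There are two cases.

*Case 1. The longest side $e$ of $\tau$ has length at least $\rho$.* By the bound on its area, $\tau$ lies within $\rho$ of $e$. Take an ear owned by $\tau$ with side $e$, and let $F$ be the old facet from which it came. If $F$ is ordinary, $\tau$ joins the family of $F$ and is charged to this ear. If $F$ is special, $\tau$ founds a family, whose line is the line through $e$.

The plane of a special facet meets the polytope at the end of the phase in a face. This face contains at most $4/\rho$ edges of length at least $\rho$, and each edge lies in two facets. So this case produces at most $8s/\rho$ founders.

*Case 2. All sides of $\tau$ are shorter than $\rho$.* For each side take an ear owned by $\tau$ with that side. If one of these ears came from an ordinary facet, $\tau$ joins the family of that facet and is charged to that ear. Otherwise $\tau$ founds a family, with the line through any of its sides.

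Each side of such a founder lies in the plane of an old special facet. At most $2s$ founders have a side which is the whole intersection of that plane with the polytope. Each of the other founders is adjacent to three special facets. If there are $t$ of them, these adjacencies form a planar bipartite graph, so $3t\le2(t+s)$. Thus this case produces at most $4s$ founders.

This proves (iii). A founder lies within $\rho$ of its line, and a joining facet lies within $\rho$ of a member produced in an earlier phase. This proves (i). Each joining facet has weight 1 and is charged to its own ear, whose removal lowered the weight of the same family by 1. This proves (ii).

A deep cut raises the weight of a facet by at most one, and only if its plane meets the facet. So it at most doubles the weight of a family. By (i) and Lemma 2, at most $CT^{3/2}$ deep cuts can raise the weight of a given family. At the beginning of any phase the number of facets is therefore at most

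$$s+12(K+1)\,(s/\rho)\,2^{CT^{3/2}}.$$

The number of vertices, and hence of cuts in the phase, is at most twice as large. Since $K$, $1/\rho$ and $s/m$ are bounded by polynomials in $T$, the theorem follows. ∎

## 4. Problems requiring exponentially many cuts

**Theorem 3.** Let $n\ge3$ and let $T$ be sufficiently large in terms of $n$. There are a polytope $L$ of diameter at most 1, given by at most $CT^{n/2}$ inequalities, and a convex piecewise linear function $f$ with the following property. If every step starts from a maximum point of $f$ on the current polytope, the method makes at least $\exp(cT^{n/2})$ cuts. In these steps the maximum point is unique and is a nondegenerate vertex.

The proof occupies this section. We first prescribe many deep cuts, all crossing one line. Then we place edges along this line and let simplex cuts multiply them. Finally we adjust the objective function so that it selects the intended vertices.

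We construct $L$ with diameter at most $20n$ and use the threshold $T_0=T/(20n)$; a change of scale then gives the theorem. Put $N=\lfloor T_0/3\rfloor\ge4$ and $\delta=1/N$. A Tuy cut of depth greater than $\delta/3$ is then deep.

### The deep cuts

Write points as $x=(u,y,z)$ with $y\in E^{n-2}$. The polytope will lie in the box

$$Z=\{0\le u\le2,\ |y_i|\le2,\ |z|\le9n\}.$$

In the unit ball of $E^{n-2}$ choose a maximal set of points $p_1,\dots,p_J$ with mutual distances at least $2\sqrt\delta$. Then $J$ is of order $N^{(n-2)/2}$. Put $\sigma=\delta/(9n)$, choose generic numbers $0<\gamma_1<\dots<\gamma_J<\delta$, and define

$$H_j(u,y)=6n+(1-u)|p_j|^2-2p_j\cdot y-\gamma_j.$$

On $Z$ we have $1<H_j-t\delta<9n$ for $0\le t\le N$.

List the $K=2NJ$ affine functions

$$\pm z-H_j+t\delta\qquad(1\le t\le N,\ 1\le j\le J)$$

as $g_1,\dots,g_K$, ordering first by $t$, then by $j$, with $+$ before $-$. They are smaller than $9n$ on $Z$. The *frame* is the system

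$$\pm z\le H_j\quad(1\le j\le J),\qquad |y_i|\le2\quad(1\le i\le n-2),\tag{4.1}$$

$$u\ge\sigma^kg_k\qquad(1\le k\le K).\tag{4.2}$$

For $R>9n$ put

$$f_0(x)=\max\{-u,\ \|x\|_\infty-R\},\qquad\Omega=\{f_0\le0\}.$$

**Lemma 3.** For all large $R$ there are points $v_1,\dots,v_K\in Z$ and a sequence of cuts with the following properties.

(a) The point $v_k$ is a nondegenerate vertex of the frame together with the first $k-1$ cuts, and $\sigma^K\delta/2<u(v_k)<1/2$.

(b) The $k$-th cut is the Tuy cut at $v_k$ for the level set $\Omega$. Its depth exceeds $\delta/3$, and it tends to $g_k\le0$ as $R\to\infty$.

*Proof.* First replace $\Omega$ by the halfspace $u\ge0$. We show by induction that the cuts can be exactly $g_k\le0$. By symmetry we may take $g_k=z-H_j+t\delta$.

The inequality $g_k\le\delta$ is already in the system, either from (4.1) or as an earlier cut. Consider the flat

$$g_k=\delta,\qquad u=\sigma^k\delta,$$

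which is parametrized by $y$. On it, impose the bounds on $y$ and, for every $i\ne j$, the latest inequality $z\le H_i-t'\delta$, where $t'\in\{t-1,t\}$. The point with $y=p_j$ satisfies these strictly, because there

$$H_i-H_j=|p_i-p_j|^2-u\,(|p_i|^2-|p_j|^2)+\gamma_j-\gamma_i\ge2\delta.$$

So they define an $(n-2)$-dimensional polytope. Since the $\gamma_i$ are generic, exactly $n-2$ of them are tight at each vertex. Let $v_k$ be any vertex.

At $v_k$ the inequality $g_k\le\delta$ and the $k$-th inequality (4.2) are also tight. This gives $n$ independent tight inequalities. The superseded upper bounds on $z$ and all bounds $-z\le H_i-t'\delta$ are strict. So are the other inequalities (4.2): for $i<k$ we have $g_i\le0<u$, and for $i>k$ we have $\sigma^ig_i<\sigma^{i-1}\delta\le u$. Thus $v_k$ is nondegenerate.

Along $n-1$ of the rays at $v_k$ the function $g_k$ stays equal to $\delta$. On these rays $u$ is constant or increasing, so they never leave the halfspace. Along the remaining ray $g_k$ decreases and $u=\sigma^kg_k$, so it leaves the halfspace where $g_k=0$. The Tuy cut is therefore $g_k\le0$. Its depth is $\delta/|\nabla g_k|\ge\delta/\sqrt6>\delta/3$.

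Now use $\Omega$, with the corresponding $n$ tight inequalities at each step. By induction on $k$, the vertex and its rays converge to those above as $R\to\infty$. The one finite step length converges, and the others tend to infinity. So the $k$-th cut converges as well. The finitely many strict inequalities used above persist for large $R$. ∎

Call the bounds on $z$ in (4.1) and the cuts of Lemma 3 *lids*. They are *upper* or *lower* according to the sign of $z$. The *axis* is the line $u=1$, $y=0$.

In the limit $R\to\infty$, the upper lids cross the axis at the heights $6n-\gamma_j-t\delta$. These exceed 1 and decrease strictly in the order of $(t,j)$. The lower lids behave symmetrically. Fix $R$ so large that Lemma 3 holds, these properties persist, and every lid is strictly satisfied on the ball of radius $1/2$ about $o=(1,0,0)$.

### The polytope and the first step

We obtain $L$ by adding a floor and a roof to the frame.

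Let $l_1,\dots,l_{n-1}$ be the coordinates of $(y,z)$, and let $l_n=-(l_1+\dots+l_{n-1})$. The *floor* consists of the inequalities $u\ge\varepsilon l_i$, where

$$0<\varepsilon nR<\min\{\sigma^K\delta/2,\ 1/T_0\}.$$

They imply $u>0$ except at the origin, and they are strict at every $v_k$.

For the *roof*, take a simplicial cone in $(u,y)$-space whose outer facet normals have positive $u$-component. Truncate its apex, and then truncate one of the new vertices. The resulting polyhedron is nondegenerate, has $n+1$ facets, and has a vertex all of whose edges are bounded. Apply the map $(u,y)\mapsto(1+\mu^2u,\mu y)$ with small $\mu>0$. This brings all vertices within a prescribed distance $\lambda$ of $(1,0)$, and all unit outer normals within $\lambda$ of the unit vector $e_u$. The roof consists of the facet inequalities of this polyhedron; they do not involve $z$.

We choose $\lambda$ last, sufficiently small. Then $L\subset Z$, the roof is strict on the part of $Z$ where $u\le1/2$, and $L$ has at most $CNJ\le CT^{n/2}$ inequalities.

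Run the method with the objective $f_0$, starting at the origin. This is a nondegenerate vertex, where only the floor is tight. It is the unique maximum point of $f_0$ on $L$, with value 0. Hence **$M=0$ and the level set is $\Omega$ in every step.**

The rays at the origin leave $\Omega$ at points with $u\le\varepsilon nR$. The direction $e_u$ belongs to their cone, so the Tuy cut has depth at most $\varepsilon nR<1/T_0$. The first step is therefore a simplex cut, and its simplex lies in $\{u\le\varepsilon nR\}$.

### Multiplying the edges

Let $U$ be the set of points within distance $\lambda$ of the axis. Call the roof inequalities and the simplex cuts after the first one *lateral*. For small $\lambda$, each upper lid lies strictly below the preceding ones throughout $U$, and symmetrically for the lower lids. So at points of the current polytope in $U$, only lateral inequalities and the latest upper and lower lids can be tight.

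An edge of the current polytope is *long* if it lies in $U$, joins these two lids, and has exactly $n-1$ tight inequalities in its relative interior, all lateral. Such an edge lies in exactly $n-1$ two-dimensional faces. It is *good* if each of these faces is the convex hull of the edge and another long edge. These other edges are its *neighbours*. Initially the roof vertex with only bounded edges gives a good edge.

A *round* consists of the next two cuts of Lemma 3, one upper and one lower, followed by some simplex cuts.

**Lemma 4.** If $\lambda$ is small enough, the method can perform $NJ$ rounds containing in all at least $((4/3)^{NJ}-1)/(n-2)$ simplex cuts.

*Proof.* We maintain a list of good edges, starting with one. Every simplex cut off during the rounds will lie in $U$. This has the following consequence.

$(*)$ If a point of $L\setminus U$ has $u>\varepsilon nR$ and satisfies the deep cuts made so far, then it belongs to the current polytope and no simplex cut is tight at it.

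In particular, each $v_k$ is a nondegenerate vertex when its turn comes, and the method makes the cut of Lemma 3 there.

*Effect of the two deep cuts.* Both cross every long edge in its relative interior. Long edges stay long, and good edges stay good. The new endpoints are nondegenerate, and distinct long edges are now disjoint. Hence every two-dimensional face containing a good edge is now a quadrilateral.

*Effect of a simplex cut.* Let $E=[w,v]$ be a good edge with upper endpoint $w$. Write its neighbours as $E_i=[w_i,v_i']$, $1\le i\le n-1$, with upper endpoints $w_i$. The vertices adjacent to $w$ are $v,w_1,\dots,w_{n-1}$, so the simplex cut off at $w$ lies in $U$.

The cut replaces $E$ by the $n-1$ edges $E_i'=[w_i,v]$. Each is a diagonal of a former quadrilateral. In its relative interior, the tight inequalities are the $n-2$ of that quadrilateral and the new cut. Thus $E_i'$ is long. The two-dimensional faces containing it are $\operatorname{conv}(E_i'\cup E_i)$ and $\operatorname{conv}(E_i'\cup E_l')$ for $l\ne i$. Thus it is good.

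On the new polytope the cut is tight only on $\operatorname{conv}\{v,w_1,\dots,w_{n-1}\}$, so all other long edges stay long. All other good edges stay good: for $E_i$ the neighbour $E$ is replaced by $E_i'$, and no other neighbour changes. A good edge that was not a neighbour of $E$ keeps its quadrilaterals and its nondegenerate upper endpoint.

Each listed edge has $n-1$ neighbours. We can therefore select at least a fraction $1/n$ of the listed edges, no two of them neighbours, and cut their upper endpoints in succession. Each cut lengthens the list by $n-2$. So a round multiplies its length by at least $1+(n-2)/n\ge4/3$, which gives the stated count.

*The method does choose the simplex cut at $w$.* Consider the set

$$\{x\mid |x-o|\le1/2,\ u\le1-2\lambda\}.$$

It satisfies the frame, the floor, the roof and all the deep cuts. By $(*)$ it lies in the current polytope. A lateral inequality tight along a long edge is tight at the point of that edge with $z=0$, which is within $\lambda$ of $o$. It follows that its unit outer normal is within $\eta(\lambda)$ of $e_u$, where $\eta(\lambda)\to0$ as $\lambda\to0$. Indeed, any limit of such normals supports the half-ball $\{|x-o|\le1/2,\ u\le1\}$ at $o$. This estimate does not depend on the number of earlier cuts.

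For each upper lid fix two vectors $d,e$ parallel to it, such that

$$d\cdot e_u<0,\qquad |d|<\frac1{2T_0},\qquad e\cdot e_u=0,\qquad |e|>\operatorname{diam}\Omega+1.$$

They exist because the lid is a graph over $(u,y)$-space and $n\ge3$. They do not depend on $\lambda$.

The cone at $w$ is defined by the latest upper lid and the $n-1$ lateral inequalities tight along $E$. For small $\lambda$, both $d+e$ and $d-e$ are therefore directions of this cone. The point $w+d+e$ is outside $\Omega$, so it satisfies the Tuy cut at $w$. The left side of (2.1) does not decrease along $d-e$, so $w+2d$ satisfies the cut too. The depth is at most $2|d|<1/T_0$, as required. ∎

### The objective function

*Proof of Theorem 3.* Since $NJ\ge cT^{n/2}$, Lemma 4 gives a run of the required length for $f_0$. Let $x_0=0,x_1,\dots,x_q$ be the vertices at which it cuts, and let $L_0=L,L_1,\dots,L_q$ be the polytopes just before these cuts.

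Choose $\beta>0$ with $f_0\le-\beta$ on $L_1$. For $k\ge1$ let $\psi_k=1-\sum s_i$, in the coordinates of Section 2 at $x_k$. This affine function equals 1 at $x_k$. It is nonpositive at the other vertices of $L_k$ and on all later polytopes. For small $\kappa>0$ put

$$f=\max\{f_0,\ -\beta+\kappa\psi_1,\ -\beta+\kappa^2\psi_2,\ \dots,\ -\beta+\kappa^q\psi_q\}.$$

The new terms are negative on the bounded set $\Omega$. Hence $\{f\le0\}=\Omega$, and the origin is still the unique maximum point on $L$, with value 0. So the cuts at $x_0,\dots,x_q$ are the same for $f$ as for $f_0$.

For $k\ge1$ we have $f(x_k)\ge-\beta+\kappa^k$, while $f\le-\beta+O(\kappa^{k+1})$ at all other vertices of $L_k$. For small $\kappa$, convexity shows that $x_k$ is the unique maximum point of $f$ on $L_k$. ∎

*Remarks*

1. For $n=3$, the polytope $L$ has at most $2m\le CT^{3/2}$ vertices. So the number of steps is exponential in the number of vertices that a full enumeration would list.

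2. Forgó recommends starting each step from a local vertex maximum [1, Section 2, Remark 2]. The run in Theorem 3 follows this advice. We do not claim that every rule for choosing the vertex is slow.

3. The function $f$ is defined by exponentially many linear pieces. If the vertices may be chosen freely, as the method permits, the same run occurs for $f_0$, which has at most $2n+1$ pieces.

## 5. Computational considerations

In the example above, the optimum is found in the first step and all later work goes into verifying it. The deep cuts are only polynomially many, but they create new vertices on facets left behind by simplex cuts. This suggests a small change in the method.

**Theorem 4.** Suppose that after each deep cut all simplex cuts are discarded. The resulting method solves (1.1) and makes at most

$$C\,T^{(n+1)/2}\bigl(m+T^{(n+1)/2}\bigr)^{\lfloor n/2\rfloor}$$

cuts, however the nondegenerate vertices are chosen.

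*Proof.* Every point of $L$ with $f>M$ belongs to the current polytope. Adding either kind of cut preserves this property, and so does discarding cuts. Hence the method is correct when it stops.

Let $P_k$ be $L$ intersected with the first $k$ deep cuts. These polytopes are nested. The vertex used for the next deep cut lies in $P_k$, at distance at least $1/T$ from the cutting hyperplane. So the first part of the proof of Theorem 1 applies, and the number $K$ of deep cuts is at most $CT^{(n+1)/2}$.

Between the $k$-th deep cut and the next, each simplex cut deletes a different vertex of $P_k$. The same holds before the first deep cut and after the last. By [11], $P_k$ has at most $C(m+K)^{\lfloor n/2\rfloor}$ vertices. Summing over $k$ proves the bound. ∎

In three dimensions the modified method makes at most $CT^2(m+T^2)$ cuts. On the problems of Theorem 3 this is at most $CT^4$, against at least $\exp(cT^{3/2})$ when all cuts are kept.
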